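# The Number of Extreme Points of a Typical Mixed-Integer Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a mixed-integer program in standard form, with $n\ge2$ integer variables and at least as many continuous variables as equations. For almost all real data it has $(\kappa_nW+o(1))(\ln R)^{n-1}$ extreme points of norm at most $R$, where the integer $W$ is read off from the unbounded edges of the linear relaxation. The same constant $\kappa_n$ governs the number of vertices of a random corner polyhedron. We show that $\kappa_2=6\ln2/\pi^2$ and that $\kappa_n\sim n^{2-n}/e$ as $n\to\infty$. The last formula comes from a sharp threshold for a point of a random lattice to be extreme in an orthant.

## 1. Introduction

A feasible linear program with a bounded objective has an optimal solution, and its feasible set has finitely many extreme points. With integer variables and irrational data, both statements can fail. Consider

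$$(M)\qquad \text{minimize } c_1x+c_2y\quad\text{subject to}\quad A_1x+A_2y=b,\quad x\ge0,\quad y\ge0,\quad x\text{ integer},$$

with $m$ equations, $x\in\mathbb R^n$ and $y\in\mathbb R^{n_2}$. Let $S$ be its feasible set and $P$ that of its linear relaxation. Meyer [16] showed that both statements survive when $A_1,A_2$ are rational. Meyer and Qi [17] showed that the first can fail only when the second does. We determine how many extreme points there typically are. Let $N(R)$ be the number of extreme points of $S$ of norm at most $R$.

For rational polyhedra with fixed dimensions and encoding length $\varphi$, the integer hull has $O(\varphi^{n-1})$ vertices [11, 8], and this order is attained [4]. Shevchenko gave related upper bounds, and Veselov and Chirkov obtained lower bounds by averaging; see [24]. The constants in these upper and lower bounds differ by factors superexponential in $n$. Bárány and Matoušek [5] found the order of the mean for randomly placed bodies. For Klein polyhedra, the hulls of the nonzero lattice points of a simplicial cone, Kontsevich and Suhov [15] obtained face frequencies from the diagonal flow; see also [13]. We use their idea in Section 3.

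Let $L$ be a Haar-random lattice of covolume one in $\mathbb R^n$, and let $\mathbf 1$ be the all-ones vector. Put

$$r(L)=\inf\{r>0:\ 0\in\operatorname{conv}\{w\in L\setminus\{0\}:w\ge-r\mathbf 1\}\},\qquad \kappa_n=\frac{\mathbb E\,r(L)^n}{(n-1)!}.$$

By Minkowski's theorem, $r(L)\le1$. In Section 2 we compute $\kappa_2$. In Section 3 we find the limit of $N(R)/(\ln R)^{n-1}$ for almost all data with $n\ge2$ and $n_2\ge m$. We also treat random corner polyhedra.

In Section 4 we prove the main result:

$$\frac{n^{n-1}}{n!}\,r(L)^n\longrightarrow\frac1e\quad\text{in }L^1\text{ as }n\to\infty .$$

At a vertex of a corner polyhedron, Gomory's inequality [10] bounds the product of the coordinates by the determinant. For a random lattice, the actual threshold for this product is thus asymptotic to $\sqrt{2\pi}\,n^{3/2}e^{-n-1}$ times the determinant. It also follows that $\kappa_n$ is asymptotic to $n/(n+1)^{n-1}$. This is the constant that each vertex of a simple polytope contributes to the hull of *independent* random points [2, 3].

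The agreement is not automatic. The threshold depends on more than $n$ lattice points at once, and the mean value formula that makes lattice points look independent applies only to fewer than $n$. Section 5 states an open question.

## 2. An Example

Let $a>0$ and

$$S=\{(x_1,x_2,y)\ge0:\ -ax_1+x_2+y=b,\ x_1,x_2\text{ integer}\}.$$

For irrational $a$ and $b=0$ this is the example of [17], which has one extreme point.

**Example.** For almost all $(a,b)$, we have $N(R)\sim(6\ln2/\pi^2)\ln R$.

Theorem 1 below gives $N(R)\sim\kappa_2\ln R$, so we compute $\kappa_2$. In the plane, $r(L)$ is the least sup norm of a nonzero lattice vector. It is clearly no larger. For smaller $r$, every nonzero lattice vector $w\ge-r\mathbf 1$ has $w_1+w_2>0$.

Up to symmetry, write a primitive vector as $w=\sqrt v\,(1,\theta)$ with $0<\theta<1$. Primitive vectors have density $6/\pi^2$, the area element is $\frac12dv\,d\theta$, and there are four such sectors up to sign. Given $w$, the lattice points on the line $\det(w,\cdot)=1$ form a uniformly placed progression with difference $w$. The vector $w$ is shortest exactly when this progression misses $(-\sqrt v,\sqrt v)^2$. That has probability $\min\{1,(1/v-1)_+/\theta\}$, which is the measure of $\{s\in(0,1):v<1/(1+s\theta)\}$. Hence

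$$\kappa_2=\frac{12}{\pi^2}\int_0^1\!\!\int_0^1\frac{ds\,d\theta}{2(1+s\theta)^2}=\frac{6\ln2}{\pi^2}.\qquad\square$$

## 3. A Counting Law

In this section $n\ge2$ is fixed. For an unbounded edge $e$ of $P$, let $k(e)$ be the number of integer variables that do not vanish identically on $e$. Put

$$\omega(k)=\sum_{i=0}^{n-k}(-1)^i\binom{n-k}{i}(n-i)^{n-2}.$$

By Prüfer's code, $\omega(k)$ counts the trees on $n$ labelled vertices whose leaves lie in a given $k$-set. It is positive for $k\ge2$, and $\omega(n)=n^{n-2}$.

**Theorem 1.** Let $n_2\ge m\ge1$. For Lebesgue-almost all $(A_1,A_2,b)$,

$$\lim_{R\to\infty}\frac{N(R)}{(\ln R)^{n-1}}=\kappa_n\sum_{e:\,k(e)\ge2}\binom{n_2-m+k(e)-1}{k(e)-1}\,\omega(k(e)).$$

**Theorem 2.** Choose uniformly a sublattice of $\mathbb Z^n$ of index at most $\Delta$, and then a uniform coset $\Gamma$ of it. As $\Delta\to\infty$, the number of vertices of the corner polyhedron $\operatorname{conv}(\Gamma\cap\mathbb R^n_+)$, divided by $(\ln\Delta)^{n-1}$, tends to $\kappa_n$ in probability.

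A *grid* is a translate of a lattice of covolume one. Let $\mathcal G$ be the space of grids and $\mu$ its invariant probability measure. Give $\mathfrak a=\{u:\sum u_i=0\}$ the measure $du_1\cdots du_{n-1}$, and let $a_u=\operatorname{diag}(e^{-u_i})$. For $z>0$ put

$$\Pi(z)=z_1\cdots z_n,\qquad u(z)=\ln z-n^{-1}\ln\Pi(z)\,\mathbf 1.$$

Then $dz=d\Pi\,du$. We call a positive point $z$ of a grid $\Gamma$

- *exposed* if some $c>0$ has $c\cdot w>c\cdot z$ for all other $w\in\Gamma\cap\mathbb R^n_+$;
- *$K$-extreme*, for $K\ge3$, if it is not a convex combination of other points of $\Gamma$ in the box $z/K<w<Kz$;
- *$\delta$-isolated* if no other $w\in\Gamma$ has $|w_i-z_i|\le\delta z_i$ for all $i$.

We use four facts.

(a) Exposed points are $K$-extreme, and $K$-extreme points are $\frac12$-isolated.

(b) A $\delta$-isolated point has $\Pi(z)\le\delta^{-n}$, by Minkowski's theorem.

(c) At most $C(\delta)$ $\delta$-isolated points have $u(z)$ in a given unit cube. Indeed, take one with nearly the largest $\Pi(z)$. The others lie in a box $[0,Cz]$, which splits into boundedly many boxes containing at most one grid point each.

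(d) For almost every $L$ and every translate $\Gamma$ of it, each positive extreme point $z$ of $\Gamma\cap\mathbb R^n_+$ is exposed.

To prove (d), take a supporting functional $c\ne0$ at $z$. If $c_i\le0$, the grid-free open set $\{w>0:c\cdot w<c\cdot z\}$ contains a half-cylinder in the $i$th direction. For almost every $L$ this contradicts Kronecker's theorem. So $c>0$. Only finitely many points now compete with $z$, and a small perturbation of $c$ exposes it.

We say that grids $\Gamma_T$ are *equidistributed over* $D_0\subset\mathfrak a$ if, as $T\to\infty$,

$$T^{1-n}\int_{TD}f(a_u\Gamma_T)\,du\to\operatorname{vol}(D)\,\mu(f)\tag{3.1}$$

for all bounded convex $D\subset D_0$ and all $f\in C_c(\mathcal G)$. Countably many pairs $(D,f)$ suffice to test this.

**Lemma 1.** Let $\Omega\subset\mathbb R^n$ be a polytope whose interior meets $\mathfrak a$. Suppose $\Gamma_T$ is equidistributed over the projection of $\Omega\cap\{\sum\xi_i\le0\}$ along $\mathbf 1$ to $\mathfrak a$. Let $E_T$ be a set of $\delta$-isolated points of $\Gamma_T$ such that:

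(i) $T^{-1}\ln z$ is within $o(1)$ of $\Omega$, uniformly for $z\in E_T$;

(ii) for each $K$, each compact $\Omega'\subset\operatorname{int}\Omega$ and large $T$, among points with $T^{-1}\ln z\in\Omega'$, the exposed ones belong to $E_T$ and those in $E_T$ are $K$-extreme.

Then $|E_T|/T^{n-1}\to\operatorname{vol}(\Omega\cap\mathfrak a)\,\mathbb E\,r(L)^n$.

**Proof.** Consider points of three types:

1. exposed, with $\Pi>1/K$;
2. $K$-extreme, with $\Pi\ge1/K$;
3. $\delta$-isolated, with $\Pi<1/K$.

Fix a nonnegative $\psi\in C_c(\mathfrak a)$ of integral one. Let $F_i(\Gamma)$ be the sum of $\psi(u(z))$ over the points of type $i$. By (c), these functions are bounded, and the number of points of type $i$ with $u(z)\in TD$ is $\int_{TD}F_i(a_u\Gamma)\,du+O(T^{n-2})$.

Being exposed, and failing to be $K$-extreme, persist under small affine perturbations. So $F_1$ is lower semicontinuous and, using (b), $F_2$ is upper semicontinuous. The function $F_3$ vanishes unless $\Gamma$ meets a certain compact set of volume $O(1/K)$. This is a closed event of probability $O(1/K)$.

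Seen from one of its points $z$, a $\mu$-random grid is a Haar-random lattice $L$. After applying $a_{u(z)}$ we may take $z=v^{1/n}\mathbf 1$. If $v<r(L)^n$, then $z$ is almost surely exposed, by (d). If $v>r(L)^n$, then $z$ is not $K$-extreme for large $K$. Integrating over $v$ and using (b), both $\mu(F_1)$ and $\mu(F_2)$ tend to $\mathbb E\,r(L)^n$ as $K\to\infty$.

Let $D$ be a convex body in $\mathfrak a\cap\operatorname{int}\Omega$. For large $T$, the points of type 1 with $u(z)\in TD$ lie in $E_T$. This gives the lower bound.

For the upper bound, (i), (b), (c) and (3.1) show that $E_T$ has at most $(O(1/K)+o(1))T^{n-1}$ points of type 3. Its other points have $u(z)/T$ within $o(1)$ of $\Omega\cap\mathfrak a$. Those with $u(z)\in TD$ are of type 2. By (c), the rest number at most $(C\operatorname{vol}((\Omega\cap\mathfrak a)\setminus D)+o(1))T^{n-1}$. Let $T\to\infty$, then $K\to\infty$, and then let $D$ fill $\Omega\cap\mathfrak a$. $\square$

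The constraints $x\ge0$ are not generic, so the grids arising from (M) can lie in a $\mu$-null set. The next lemma covers them.

**Lemma 2.** Let $0\le j\le n-2$. Let $H$ be the group of affine maps of determinant one that preserve each of the first $j$ coordinates. For almost every $h\in H$, the grid $h\mathbb Z^n$ is equidistributed over $\{u\in\mathfrak a:u_1,\dots,u_j\ge0\}$.

**Proof.** Put $k=n-j$, and let $\nu$ be the invariant probability measure on the orbit $H\mathbb Z^n$.

First, $a_u\nu\to\mu$ as $u_1,\dots,u_j\to\infty$. For $j=0$ we have $\nu=\mu$. Otherwise, by $SL_k$-invariance, we may take the last $k$ entries of $u$ equal. Kleinbock and Weiss [14, Theorem 2.2] show that for $B$ uniform in $[0,1]^{k\times j}$, the lattice $a_u\{(x',x''+Bx'):x\in\mathbb Z^n\}$ converges in law to a Haar lattice. Hence so does the linear part of $a_u\nu$. Moreover, $a_u\nu$ is invariant under translation by $a_u(\mathbb Z^j\times\mathbb R^k)$. Every limit is therefore translation invariant, and equals $\mu$.

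Next let $SL_2(\mathbb R)\subset H$ act on the last two coordinates, with $h_t=\operatorname{diag}(e^t,e^{-t})$. For $SO(2)$-eigenvectors of fixed characters, the coefficients of $h_t$ decay at a uniform exponential rate in two standard settings:

- the mean-zero part of $L^2(SL_2(\mathbb R)/SL_2(\mathbb Z))$ [18];
- any unitary representation of $SL_2(\mathbb R)\ltimes\mathbb R^2$ without nonzero $\mathbb R^2$-fixed vectors [12, §V.3.3].

These cover the mean-zero part of $L^2(\nu)$. For $0\le i\le n-2$, let $U_i\cong\mathbb R^2$ add $z_i$ times a vector to the last two coordinates, where $z_0=1$. These groups commute and are normalized by $SL_2$. So the orthogonal complement of their common fixed space is a finite sum of representations of the second kind. For $k=2$ the fixed space is $L^2(SL_2(\mathbb R)/SL_2(\mathbb Z))$. For $k\ge3$ a fixed vector is $SL_k$-invariant by Moore's theorem, hence $H$-invariant, hence constant.

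Now let $f\in C_c(\mathcal G)$ be $SO(2)$-finite; such functions are uniformly dense. Write $a_u=a_{u'}h_t$ with $a_{u'}$ commuting with $SL_2$. The function $f\circ a_{u'}$ has the same $SO(2)$-characters and sup norm as $f$. Thus the integral of $f(a_u\Gamma)$ over a $t$-segment of length $O(T)$ has $\nu$-variance $O(T)$, uniformly in $u'$.

The left side of (3.1) therefore has variance $O(1/T)$, and its mean has the required limit. Borel–Cantelli gives (3.1) almost surely along $T=1,4,9,\dots$. Since consecutive ratios tend to one, it holds for all $T$. $\square$

**Proof of Theorem 1.** We first treat $Q\cap\mathbb Z^n$, where $Q=\{x\ge0:Ax\le b\}$. Call the coordinates and the slacks the *forms* of $Q$. For almost all data, any $n$ forms have independent linear parts and no $n+1$ forms have a common zero. By Borel–Cantelli in $b$, every slack has absolute value at least $c(1+|x|)^{-n-1}$ at every integer point, for some $c>0$.

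Put $T=\ln R$. By induction on $n$, extreme points with a zero coordinate contribute $O(T^{n-2})$. In dimension one there are at most two.

Each unbounded edge $e$ has a set $I(e)$ of $n-1$ vanishing forms. The forms that are constant along a given nonzero recession direction lie in some $I(e)$. By compactness there is $\eta>0$ such that every large $x\in Q$ can be *assigned* to an edge $e$ for which all forms outside $I(e)$ are at least $\eta|x|$.

Fix $e$. List $I(e)$ as $\ell_1,\dots,\ell_{n-1}$, beginning with its $j=n-k(e)$ coordinates. Add a generic affine function $\ell_n$ with positive coefficients and constant term, scaled so that $\Gamma=\ell(\mathbb Z^n)$ is a grid. On $Q$ we have $\ell\ge0$ and $\ell_n\asymp1+|x|$.

Let $E_T$ consist of the points $z=\ell(x)$, where $x>0$ is an extreme point assigned to $e$ with $|x|\le R$. These are $\delta$-isolated for a fixed $\delta$. Indeed, a step $w$ that changes each $\ell_i$ by at most $\delta z_i$ has length $O(\delta|x|)$, so $x\pm w\in Q$. If $j=n-1$, then (b) bounds $z_n$, and the edge contributes $O(1)$.

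If $j\le n-2$, Lemma 2 applies to $\Gamma$ for almost all data, by Fubini. Condition (i) of Lemma 1 holds with

$$\Omega=\{\xi:\ 0\le\xi_n\le1,\quad -n-1\le\xi_i\le\xi_n\ (i<n),\quad \xi_i\ge0\ (i\le j)\}.$$

For (ii), the points in question have $R^\varepsilon\le z_n\le R^{1-\varepsilon}$ and $z_i\le R^{-\varepsilon}z_n$ for $i<n$. Written in the coordinates $\ell$, each form outside $I(e)$ has a positive coefficient of $\ell_n$. Hence the box $(z/K,Kz)$ lies in $\ell(Q)$, and $x$ can be assigned only to $e$. Since also $\ell(Q)\subset\mathbb R^n_+$, (ii) follows.

On the slice $\xi_n=s$ of $\Omega\cap\mathfrak a$, the numbers $s-\xi_i$, $i<n$, are nonnegative with sum $ns$, and the first $j$ are at most $s$. Inclusion–exclusion gives $\operatorname{vol}(\Omega\cap\mathfrak a)=\omega(k(e))/(n-1)!$. So $e$ contributes $\kappa_n\omega(k(e))$ to the limit.

Now consider (M) with generic data. At an extreme point $(x,y)$, the vector $y$ is a vertex of the fibre over $x$. Its support is a set $B$ of exactly $m$ columns. The face of $P$ on which $y$ vanishes outside $B$ is affinely isomorphic to

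$$Q_B=\{x\ge0:A_{2,B}^{-1}(b-A_1x)\ge0\},$$

which has generic data. The extreme points of $S$ on this face correspond to those of $Q_B\cap\mathbb Z^n$. An edge $e$ has $m+1-k(e)$ nonvanishing continuous variables, so it lies on $\binom{n_2-m+k(e)-1}{k(e)-1}$ of these faces. Summing over $B$ proves the theorem. $\square$

**Proof of Theorem 2.** Put $T=\ln\Delta$, and let $\Gamma_T$ be $\Gamma$ rescaled to covolume one. Let $D_0=\{u\in\mathfrak a:u\ge-\mathbf 1/n\}$, which has volume $1/(n-1)!$. We claim that $a_{Tu}\Gamma_T$ converges in law to $\mu$ for $u\in\operatorname{int}D_0$.

Put $d_i=\Delta^{1/n+u_i}$, so that $d_i\to\infty$. After division of the $i$th coordinate by $d_i$, our sublattices are the lattices of covolume at most one having a basis matrix with $i$th row in $d_i^{-1}\mathbb Z^n$. These matrices form an increasingly fine mesh with cell volume $\Delta^{-n}$.

A fundamental domain for $SL_n(\mathbb Z)$ in $\{0<\det\le1\}$ has volume $\sigma_n=\zeta(2)\cdots\zeta(n)/n$ [23]. The number of sublattices is asymptotic to $\sigma_n\Delta^n$, from their Dirichlet series $\zeta(s)\cdots\zeta(s-n+1)$. Riemann sums therefore give each open set of lattices at least its Haar measure in the limit, which is weak convergence. The uniform choice of coset makes every limit translation invariant. This proves the claim.

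In (3.1), replacing $f$ by $f_s=s^{-1}\int_0^sf\circ h_t\,dt$ changes the left side by $o(1)$. By the claim, the expected absolute error in (3.1) is asymptotically at most $\operatorname{vol}(D)\,\mu(|f_s-\mu(f)|)$. This tends to zero as $s\to\infty$, by the decay established in Lemma 2. So (3.1) holds in probability, and almost surely along a subsequence of any given sequence.

Every coordinate of a vertex is less than the index. Vertices with a zero coordinate number $O(T^{n-2})$, by the argument for (c) in a coordinate subspace. The logarithm of the index is $T+O(1)$ in probability. Now apply Lemma 1 to the positive vertices, with $\Omega=[-1/n,1-1/n]^n$. $\square$

## 4. A Sharp Threshold

**Theorem 3.** As $n\to\infty$, the variable $\alpha^*=n^{n-1}r(L)^n/n!$ tends to $1/e$ in $L^1$. In particular, $n^{n-2}\kappa_n\to1/e$.

For example, let $n_2=m$ in Theorem 1. Each unbounded edge along which all integer variables grow then contributes an amount tending to $1/e$. Here $R\to\infty$ first, and then $n\to\infty$.

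Separating a point from the other lattice points is a perceptron problem in the sense of Gardner [9]. We build approximate primal and dual solutions that are sums over boundedly many lattice points at a time. Such sums can be recovered from small random subsamples, and small subsamples are nearly Poisson. We then show that approximate solutions suffice.

Notation is local to this section. Constants $c,C>0$ may change from line to line, and $n$ is large in terms of all fixed parameters. "With high probability" means with probability $1-o(1)$.

Fix $\alpha>0$, and rescale $L$ to a lattice $\Lambda$ of density $\alpha\,n!/n^{n-1}$. A *point* is a nonzero $w\in\Lambda$ with $w\ge-\mathbf 1$. The origin is a convex combination of points if $\alpha^*<\alpha$, and is not if $\alpha^*>\alpha$.

Put $t_w=\mathbf 1\cdot w$. Attach to each point an independent Gamma$(n)$ variable $n+s_w$, and define $\xi_w$ by

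$$w+\mathbf 1=\lambda_w(\xi_w+\mathbf 1),\qquad \lambda_w=\frac{n+t_w}{n+s_w}.$$

The pairs $(t,\xi)$ have intensity

$$\alpha n(1+t/n)^{n-1}\,dt\otimes\operatorname{law}(\xi),\qquad t>-n,\tag{4.1}$$

where $\xi+\mathbf 1$ has independent standard exponential entries. The density in $t$ is at most $\alpha ne^{t+1}$. On bounded intervals it is asymptotic to $n\,\mathfrak m$, where $\mathfrak m(dt)=\alpha e^tdt$.

Note that $s_w=\mathbf 1\cdot\xi_w$, and that $\theta\cdot w=\lambda_w\,\theta\cdot\xi_w$ for $\theta\perp\mathbf 1$. With high probability, $\lambda_w=1+o(1)$ uniformly over the points with $t_w$ in a fixed bounded interval. Let $\chi_w$ have entries $\operatorname{sign}\xi_{wi}-\mathbb E\operatorname{sign}\xi_{wi}$.

We use the mean value formula [23, 20]. For $k<n$, the expected sum of a function over *linearly independent* $k$-tuples is its integral against the $k$th power of the intensity. For primitive tuples, those that extend to a lattice basis, the integral is divided by $\zeta(n)\cdots\zeta(n-k+1)$. Below, an independent set of points means a linearly independent one.

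### Small sets of points

Call $w_1,\dots,w_k$ *good* if they form a primitive tuple and, for suitable absolute constants:

- (G1) $c_1n|a|\le|\sum a_jw_j|_1\le Cn|a|$ for all $a\in\mathbb R^k$;
- (G2) no integer combination other than $0,w_1,\dots,w_k$ has $w\ge-\mathbf 1$ and $t_w\le n$;
- (G3) the matrix with rows $\chi_{w_j}$ has norm at most $C\sqrt n$.

The span of a good set contains no further point with $t\le n$. So a finite set of such points is good whenever all its independent subsets are.

**Lemma 3.** There are absolute $\beta,c>0$ with the following property. Let $k\le\beta n$, and consider the independent $k$-tuples whose vector of $t$-values lies in a given Borel subset of the ball $|t|\le\beta n$. The expected number that are not good is at most $e^{-cn}$ times the expected total.

**Proof.** Nonprimitive tuples account for a fraction $O(2^{k-n})$. It remains to fix $t$ and take the $\xi_j$ independent.

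For a unit vector $a$, the entries of $\sum a_j\xi_j$ are independent, centered, uniformly subexponential and of variance one. Bernstein's inequality and a net on the sphere of $\mathbb R^k$ give (G1) for the $\xi_j$, and likewise (G3). For any fixed $\varepsilon$, they also give $|(s_1,\dots,s_k)|\le\varepsilon n$ if $\beta$ is small. Each statement fails with probability at most $e^{-cn}$. Since $|w_j-\xi_j|_1=|t_j-s_j|$, we get

$$\Big|\sum a_j(w_j-\xi_j)\Big|_1\le(\beta+\varepsilon)n|a|,\tag{4.2}$$

and (G1) follows.

A combination violating (G2) has $\ell_1$-norm at most $3n$, so $|a|\le3/c_1$. There are polynomially many such integer vectors $a$, with boundedly many patterns of nonzero entries. Unless $a$ is zero or a standard basis vector, an entry of $\sum a_j\xi_j$ is below $-1$ with positive probability. So, except with probability $e^{-cn}$, this vector has $\ell_1$-distance at least $c_2n$ from $\{w\ge-\mathbf 1\}$. For small $\beta$ and $\varepsilon$, (4.2) gives (G2). $\square$

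For a fixed bounded interval $I$, let $X_I$ be the set of marked points with $t\in I$. A *$\rho$-sample* keeps each point independently with probability $\rho$. A superscript $P$ denotes the Poisson process with the same intensity.

The next proof follows Schmidt's sieve [22]. I also recall a recent total variation theorem of Klartag for general sets of volume at most $cn$; it is not used here.

**Lemma 4.** There is an absolute $\rho_*>0$ such that, if $Y$ is a sample of $X_I$ with $\mathbb E|Y|\le\rho_*n$ and $|F|\le1$, then

$$|\mathbb EF(Y)-\mathbb EF(Y^P)|\le e^{-cn},\qquad \Big|\mathbb E\sum_wF(Y,w)-\int\mathbb EF(Y^P,w)\,dw\Big|\le e^{-cn}.$$

Here $w$ ranges over points with $t_w\notin I$ and $|t_w|\le n^{0.7}$, and $dw$ is the intensity (4.1).

**Proof.** Möbius inversion gives $F(Y)=\sum_{T\subset Y}\widehat F(T)$ with $|\widehat F(T)|\le2^{|T|}$. Put $k=\lfloor\beta n\rfloor-1$ and $V=\mathbb E|Y|$. Let $F^*(Y)$ be the part of this sum over independent $T$ with $|T|\le k$. By the mean value formula,

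$$|\mathbb EF^*(Y)-\mathbb EF(Y^P)|\le\sum_{j>k}(2V)^j/j!.$$

If $Y$ is independent and $|Y|<k$, then $F^*=F$. Otherwise, each maximal set $B$ in the sum for $F^*$ either has size $k$ or spans a further point of $Y$. In the latter case it is not good. Also $|F-F^*|\le2\sum_B3^{|B|}$. By Lemma 3,

$$\mathbb E|F-F^*|\le2(3V)^k/k!+2e^{-cn}e^{3V}.$$

All these errors are exponentially small if $\rho_*$ is small.

For the second statement, repeat the argument for each $w$, using the sets $T$ for which $T\cup\{w\}$ is independent. The errors are multiplied by the total intensity of $w$, which is $e^{o(n)}$. $\square$

Call a set *tame* if it has at most $n^2$ points, all with $|\xi|_\infty\le n$.

**Lemma 5.** The set $X=X_I$ is tame except with probability $e^{-cn}$. Let $U(X)=\sum_{T\subset X,\,|T|\le\ln^3n}u(T)$, where $|u|\le\exp(\ln^4n)$ on tame sets. Then

$$\big|\mathbb E[U(X);X\text{ tame}]-\mathbb E[U(X^P);X^P\text{ tame}]\big|\le e^{-cn}.$$

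**Proof.** Let $Y$ be a $\rho$-sample with $\rho$ small and fixed. If $|X|>n^2$, then $|Y|>n$ with probability at least $\frac12$. Lemma 4 and a first moment bound for $|\xi|_\infty$ give the first statement.

Next, $U(X)$ is the conditional expectation of $\sum_{T\subset Y}\rho^{-|T|}u(T)$ given $X$. Replace this function of $Y$ by zero when $Y$ is not tame. It is then bounded by $e^{o(n)}$, and Lemma 4 applies. The event that $X$ or $X^P$ is not tame contributes an exponentially small error. $\square$

### Bounds on exact solutions

**Lemma 6.** Let $\mathfrak m(I)\ge3$, $V=\mathbb E|X_I|$ and $\zeta_w=(1,\xi_w,\chi_w)$. The following hold except with probability smaller than every fixed power of $1/n$.

(a) $\big\|\sum_{X_I}\zeta_w\zeta_w^{\mathsf T}-V\,\mathbb E\zeta\zeta^{\mathsf T}\big\|\le C\sqrt{nV}$, with $C$ absolute.

(b) If $\mathfrak m(I)=M$, where $M$ is a sufficiently large absolute constant, then every unit vector $\theta$ has $\theta\cdot\xi_w\le-M^{-1/2}$ for some $w\in X_I$.

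**Proof.** We use the following case of [1]. Take $N\ge d$ independent copies of a vector $\zeta\in\mathbb R^d$ with uniformly subexponential marginals. Suppose all copies have norm at most $C\sqrt d$, except with probability $e^{-\sqrt d}$. Then $\|\sum(\zeta\zeta^{\mathsf T}-\mathbb E\zeta\zeta^{\mathsf T})\|\le C'\sqrt{dN}$, except with probability $2e^{-c\sqrt d}$.

This proves (a) for $X_I^P$, with failure probability $e^{-c\sqrt n}$. Let $D$ be the matrix in (a), and let $k=\lceil\ln^2n\rceil$. On tame sets $\operatorname{tr}D^{2k}\le n^{Ck}$. Hence $\mathbb E[\operatorname{tr}D^{2k};\text{tame}]\le3n(C\sqrt{nV})^{2k}$ in the Poisson model. Lemma 5 and Markov's inequality give (a) for the lattice, with $2C$ in place of $C$.

For (b), put $l=\lfloor n/\sqrt M\rfloor$. The expected number of independent subsets of $X_I$ of size at most $l$ is at most $(eV/l)^l$. For large $M$, Lemma 3 shows that all subsets of this size are good, except with probability $e^{-cn}$.

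Put $y_w=\theta\cdot\xi_w$ and $y'_w=\theta\cdot\chi_w$, and suppose all $y_w>-M^{-1/2}$. Since $\mathbb E\xi\chi^{\mathsf T}$ is $2/e$ times the identity, (a) gives

$$y\cdot y'\ge V/2,\qquad |y|^2\le2V,\qquad |y|_1\le\sum y_w+2M^{-1/2}|X_I|\le C\sqrt{nV}.$$

By (G3), the $l$ entries of $y'$ largest in absolute value have norm at most $C\sqrt n$. So the others are at most $CM^{1/4}$ in absolute value. Thus $y\cdot y'\le CM^{1/4}\sqrt{nV}\le CM^{-1/4}V$, a contradiction for large $M$. $\square$

**Lemma 7.** For each $\varepsilon_0>0$ there is $K$ such that, with probability at least $1-\varepsilon_0-o(1)$, every convex combination $\sum p_ww=0$ of points satisfies

$$|p|\le K/\sqrt n,\qquad \sum p_w|t_w|\le K.$$

**Proof.** Give $w$ the *cost* $d_w=1+|t_w|$. For $h\ge2$, the expected number of independent sets of total cost at most $\beta'n$ is at most

$$\exp\Big(h\beta'n+\int\alpha n\,e^{t+1-h(1+|t|)}dt\Big).$$

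Take $h$ large and then $\beta'$ small. By Lemma 3, with high probability all sets of cost at most $\beta'n$ are good.

Put $J=\sum p_wd_w$. Since $\sum p_wt_w=0$, we have $J=1+2\sum p_w(t_w)_-$. The sum of $(t_w)_-^2$ over all points has mean $O(n)$. So, with probability at least $1-\varepsilon_0$,

$$J\le1+K_0\sqrt n\,|p|.\tag{4.3}$$

Points of cost above $\beta'n/2$ have total weight $O(J/n)$. Since $|w|_1\le2n+|t_w|$, they contribute $O(J)$ in $\ell_1$-norm to $\sum p_ww$.

As in weighted sparse recovery [19], sort the other points by decreasing $p_w/\sqrt{d_w}$. Cut them into consecutive blocks $B_1,B_2,\dots$ of cost at most $\beta'n$, all but the last of cost at least $\beta'n/2$. For $w\in B_{j+1}$, the ratio $p_w/\sqrt{d_w}$ is at most $\sum_{B_j}p\sqrt d\big/\sum_{B_j}d$. Hence

$$\sum_{j\ge2}|p_{B_j}|\le\frac{2\sum p_w\sqrt{d_w}}{\sqrt{\beta'n}}\le2\sqrt{\frac{J}{\beta'n}}.$$

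By (G1) and $\sum p_ww=0$, we have $|p_{B_1}|\le C\sum_{j\ge2}|p_{B_j}|+O(J/n)$. So $\sqrt n\,|p|=O(\sqrt J+J/\sqrt n)$. Together with (4.3), this bounds both $J$ and $\sqrt n\,|p|$. $\square$

### Approximate solutions

The next construction is an iteration of Bolthausen's type [7], analyzed by the tree method of [6].

**Lemma 8.** Let $0<q<1$ and $\delta>0$, and define $\gamma$ by $\alpha e^\gamma=qe^{-q}$. There are constants $\tau,D$ and a function

$$\theta(X)=\sum_{T\subset X,\ |T|\le D}u(T)\in\mathbf 1^\perp,$$

bounded by $n^{O(1)}$ on tame sets, with the following properties for $X=X_{[-\tau,\tau]}$.

(a) For each fixed $\tau'\ge\tau$, with high probability
$$\sum_{|t_w|\le\tau'}(\gamma-t_w-\theta(X)\cdot w)_+^2\le\delta n.$$

(b) With high probability there are weights $g_w\ge0$ on $X$ with
$$\frac1n\sum g_w\frac{t_w}{\lambda_w}\le q\gamma+\delta,\qquad\Big|\frac1n\sum g_w\xi_w\Big|\le2(1-q)+\delta.$$

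(c) For each fixed $\rho$ there is $B$ such that a $\rho$-sample $Y^P$ of $X^P$ has $\mathbb E|\theta(Y^P)|^2\le B^2$. With high probability, it also has $|\theta(Y^P)|\le B$ and $|\theta(Y^P)|_\infty\le n^{-0.4}$.

**Proof.** Let $Z\sim N(0,2q)$ and $f(t,h)=(\gamma-t-h)_+$. Write $\langle F\rangle=\int\mathbb EF(t,Z)\,\mathfrak m(dt)$, and let a prime denote $\partial/\partial h$. Direct integration gives

$$\langle f^2\rangle=2q,\qquad\langle f'^2\rangle=-\langle f'\rangle=q,\qquad\langle tf\rangle=q(\gamma-2+2q).\tag{4.4}$$

Choose $g(t,h)\ge0$, polynomial in $h$ and a step function in $t$ vanishing for $|t|>\tau$. We require $\langle g^2\rangle=2q$ and $\langle g'^2\rangle<1$, and that

$$\big\langle(g-f)^2+|g'-f'|+|t|\,|g-f|\big\rangle$$

be as small as we need. To obtain $g$, truncate and discretize in $t$, and smooth in $h$ to a positive function. Then approximate its square root by a polynomial in the Gaussian Sobolev space $W^{1,4}$, square, and rescale.

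Put $A_{wi}=\xi_{wi}/\sqrt n$. On the points with $|t|\le\tau'$, start from $x^0_{i\to w}=\sqrt{2q}$ and define

$$h^s_{w\to i}=\sum_{j\ne i}A_{wj}\,x^s_{j\to w},\qquad x^{s+1}_{i\to w}=\sum_{v\ne w}A_{vi}\,g(t_v,h^s_{v\to i}).$$

Let $h^s_w$ and $x^{s+1}_i$ be the same sums with nothing omitted. We analyze them first in the Poisson model.

Fix a finite rooted tree. Label its levels alternately by points and coordinates, with the root label fixed and no vertex labelled like its grandparent. A *tree sum* is the sum, over these labellings, of a product of positive powers of $A_{wi}$ on the edges and bounded functions of $t$ at the point vertices. The quantities $h^s_w$ and $x^s_i$ are linear combinations of tree sums. A product of tree sums with a common root is again a tree sum.

Group the labellings by which labels coincide. Each pattern gives a connected graph, say with $v$ nonroot vertices and total edge exponent $a$. Its expected contribution is zero unless every edge has exponent at least two. In that case it is $O(n^{v-a/2})$, and $v\le a/2$, with equality only if the graph is a tree. So all moments are bounded, and only trees survive in the limit. For two distinct roots, a pattern that connects them has $v\le a/2-1$. Thus tree sums at distinct roots are asymptotically uncorrelated.

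A nonbacktracking walk in a tree is a path. So in a surviving pattern, two vertices share a label only if their parents do. The limiting moments are therefore those of the same recursion on a random tree in which every point has $n$ fresh coordinates and every coordinate has a fresh Poisson family of points.

On that tree, the central limit theorem applies at each step. It gives centered jointly Gaussian limits $Z_s$ for $h^s_w$, independent of $t_w$, and limits with the same law for $x^s_i$ when $s\ge1$. They satisfy

$$\mathbb EZ_s^2=2q,\qquad\mathbb EZ_{s+1}Z_{s'+1}=\int\mathbb E\,g(t,Z_s)g(t,Z_{s'})\,\mathfrak m(dt).$$

Expansion in Hermite polynomials gives $\mathbb E(Z_{s+2}-Z_{s+1})^2\le\langle g'^2\rangle\,\mathbb E(Z_{s+1}-Z_s)^2$. Fix $s$ so large that these increments are as small as we need.

Now substitute

$$h^s_w=h^s_{w\to i}+A_{wi}x^s_{i\to w},\qquad x^s_i=x^s_{i\to w}+A_{wi}\,g(t_w,h^{s-1}_{w\to i})$$

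and expand. The two sums below become combinations of tree sums. On the random tree, terms with $A_{wi}^2$ obey the law of large numbers, and higher powers vanish in the limit. Hence, with errors tending to zero in mean square,

$$\sum_iA_{wi}x_i^{s+1}=h_w^{s+1}+g(t_w,h^s_w)+o(1),\qquad \sum_wA_{wi}\,g(t_w,h^s_w)=x_i^{s+1}+\langle g'\rangle x_i^s+o(1).\tag{4.5}$$

By the two-root estimate, averages of tree sums over the roots converge in $L^2$. Apply Lemma 5 to their squared deviations from the limits. For the lattice, the same averages then converge in probability, and (4.5) holds in empirical mean square. In particular, the empirical measure of $(t_w,h^s_w,h^{s+1}_w)$, normalized by $n$, converges with all moments. Its limit is the product of $\mathfrak m$ on $[-\tau',\tau']$ and the law of $(Z_s,Z_{s+1})$.

Let $\theta(X)$ be the projection of $x^{s+1}/\sqrt n$ onto $\mathbf 1^\perp$. Grouping labellings by the set of points they use gives the stated form. The average of the $x_i^{s+1}$ tends to zero. So (4.5) gives $\theta(X)\cdot w=h^{s+1}_w+g(t_w,h_w^s)+o(1)$ in empirical mean square. Moreover,

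$$(\gamma-t-Z_{s+1}-g(t,Z_s))_+\le|f-g|(t,Z_{s+1})+|g(t,Z_{s+1})-g(t,Z_s)|.$$

The integral of the square of the right side is at most $2\langle(f-g)^2\rangle+2\mathbb E(Z_{s+2}-Z_{s+1})^2$, whatever $\tau'$ is. This proves (a).

For (b), take $g_w=g(t_w,h^s_w)$ and use (4.4) and (4.5). The squared norm in (b) tends to $\mathbb E(Z_{s+1}+\langle g'\rangle Z_s)^2$, which is close to $2q(1-q)^2$.

For (c), repeat the moment computation with intensity $\rho\,\mathfrak m$. The average of $(x_i^{s+1})^2$ converges in $L^2$, and the twentieth moments of $x_i^{s+1}$ are bounded. $\square$

### Proof of Theorem 3

*Step 1: if $\alpha>1/e$, then $\mathbb P(\alpha^*>\alpha)\to0$.* Suppose $\alpha^*>\alpha$. By fact (d) of Section 3, a positive vector separates the origin from all points. Write it as $\mathbf 1+\vartheta$ with $\vartheta\perp\mathbf 1$. Then

$$t_w+\lambda_w\,\vartheta\cdot\xi_w>0\quad\text{for every point }w.\tag{4.6}$$

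Choose $I=[\tau_0-1,\tau_0]$ with $\mathfrak m(I)=M$. With high probability, Lemma 6(b) and (4.6) give $|\vartheta|\le K_1$, where $K_1$ depends only on $\alpha$. Multiply (4.6) by $g_w/(n\lambda_w)$ and sum. By Lemma 8(b),

$$0\le q\gamma+\delta+K_1(2(1-q)+\delta).$$

But $\gamma\le-\ln(e\alpha)<0$, so this is false for $q$ near one and $\delta$ small.

There is an absolute $\alpha_0$ for which $\tau_0<0$. Then Lemma 6(b) alone contradicts (4.6). Thus

$$\mathbb P(\alpha^*>\alpha_0)=O(n^{-A})\quad\text{for every fixed }A.\tag{4.7}$$

*Step 2: if $\alpha<1/e$, then $\mathbb P(\alpha^*<\alpha)\to0$.* Choose $q$ with $\gamma>0$. Fix $\varepsilon_0>0$, take $K$ from Lemma 7, and choose $\delta$ with $K\sqrt{2\delta}<\gamma/2$. Take $X$ and $\theta$ from Lemma 8.

Let $\tau'>\max(\tau,\gamma)$ be a large constant, chosen below. We may assume that $\sum_{t_w<-\tau'}(\gamma-t_w)^2\le\delta n$ with probability at least $1-\varepsilon_0$. Let $\mathcal E$ be the event that:

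- $\alpha^*<\alpha$, this last bound holds, and $X$ is tame;
- the conclusions of Lemmas 7 and 8(a) hold;
- on $[-\tau',\tau']$, Lemma 6(a) holds and all $\lambda_w\le2$.

Then $\mathbb P(\alpha^*<\alpha)\le\mathbb P(\mathcal E)+2\varepsilon_0+o(1)$.

On $\mathcal E$, fix a convex combination $\sum p_ww=0$. Let $y$ be the projection of $\sum_{|t_w|>\tau'}p_ww$ onto $\mathbf 1^\perp$. Since $-y$ is the projection of $\sum_{|t_w|\le\tau'}p_w\lambda_w\xi_w$, we have $|y|=O(1)$. By Cauchy–Schwarz,

$$0=\sum p_w(t_w+\theta(X)\cdot w)\ge\gamma-K\sqrt{2\delta}-|\theta(X)\cdot y|.$$

Therefore

$$|\theta(X)\cdot y|\ge\gamma/2\quad\text{on }\mathcal E.\tag{4.8}$$

We show that $\theta(X)$ is unlikely to correlate this strongly with the distant points. If $Y_\rho$ is a $\rho$-sample of $X$, then $\mathbb E[\theta(Y_\rho)\mid X]$ is a polynomial in $\rho$ of degree at most $D$. Choose distinct positive $\rho_0,\dots,\rho_D$, small enough for Lemma 4. Lagrange interpolation gives constants $a_j$ with

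$$\theta(X)=\sum_ja_j\,\mathbb E[\theta(Y_{\rho_j})\mid X].\tag{4.9}$$

Fix $j$ and put $\phi=\theta(Y_{\rho_j})$. Call the sample *regular* if $|\phi|\le B$ and $|\phi|_\infty\le n^{-0.4}$. By Lemmas 4 and 8(c), irregular samples contribute $o(1)$ to $\mathbb E[|\phi\cdot y|;\mathcal E]$. For a regular sample and $\varepsilon>0$, put

$$G=\sum_{|t_w|>\tau'}\big(|\phi\cdot w|-\varepsilon|t_w|\big)_+^2,$$

and otherwise put $G=0$. Since $|\phi\cdot w|\le n^{-0.4}(2n+|t_w|)$, only points with $|t_w|\le n^{0.7}$ contribute, and each term is $n^{O(1)}$. By the second part of Lemma 4, we may compute $\mathbb EG$, up to $o(1)$, as if $w$ were independent of the sample.

We have $\phi\cdot w=(1+t_w/n)\,\mathbb E[\phi\cdot\xi_w\mid w]$ for fixed $\phi$. So, given $t_w$, Jensen's inequality yields $\mathbb E\exp(2|\phi\cdot w|/\varepsilon)\le C(\varepsilon,B)$. Hence

$$\mathbb EG\le C'n\int_{|t|>\tau'}e^{t-2|t|}dt+o(1)\le2C'ne^{-\tau'}+o(1),$$

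where $C'$ does not depend on $\tau'$. On $\mathcal E$, a regular sample has $|\phi\cdot y|\le K\varepsilon+K\sqrt{G/n}$, by Lemma 7. Now (4.9) gives

$$\mathbb E\big[|\theta(X)\cdot y|;\mathcal E\big]\le K\big(\varepsilon+\sqrt{2C'e^{-\tau'}}\big)\sum_j|a_j|+o(1).$$

Neither $B$ nor the $a_j$ depend on $\varepsilon$ or $\tau'$. Take $\varepsilon$ small and then $\tau'$ large. By (4.8), $\mathbb P(\mathcal E)\le\varepsilon_0+o(1)$. Since $\varepsilon_0$ was arbitrary, Step 2 is proved.

*Step 3: uniform integrability.* Now let $\alpha\ge1$ depend on $n$. The simplex $\Sigma=\{w\ge-\mathbf 1:t_w\le1\}$ has centroid zero, and contains on average $V\ge\alpha n$ points. Choose linear coordinates $u$ in which its uniform measure is isotropic. Then $|u|\le n+1$ on $\Sigma$.

If $\alpha^*>\alpha$, some unit vector $\vartheta$ has $\vartheta\cdot u\ge0$ at all points. Summing over the points of $\Sigma$ gives $\sum(\vartheta\cdot u)^2\le(n+1)\sum\vartheta\cdot u$. So one of the sums $\sum u_i$, $\sum u_iu_j$ differs from its mean by at least $V/n^3$.

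We use Rogers's estimate [21, Theorem 4 and its proof]. For $k\le4$ and a set of mean count $V\ge1$, consider the linearly dependent $k$-tuples of nonzero lattice points in the set, no two equal or opposite. Their expected number is $O((3/4)^{n/2}V^{k-1})$. The exponent is $k-1$ because terms of rank $j$ in his formula are homogeneous of degree $j$ in $V$. Opposite pairs in $\Sigma$ lie in $[-1,1]^n$, whose volume is an exponentially small fraction of that of $\Sigma$.

Each of our sums therefore has fourth central moment at most $n^C(V^2+e^{-cn}V^3)$. Thus

$$\mathbb P(\alpha^*>\alpha)\le n^{C_0}(\alpha^{-2}+e^{-cn}\alpha^{-1})$$

with $C_0$ absolute. Since $r(L)\le1$, we have $\alpha^*\le e^n$. Use (4.7) for $\alpha_0\le\alpha\le n^{C_0+1}$, and the last bound beyond that. This gives $\int_{\alpha_0}^\infty\mathbb P(\alpha^*>\alpha)\,d\alpha\to0$. With Steps 1 and 2, it proves the theorem. $\square$

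## 5. An Open Question

Theorems 2 and 3 take $\Delta\to\infty$ before $n\to\infty$. How fast must $\Delta$ grow with $n$ for a random corner polyhedron to have

$$(1+o(1))\,\frac ne\Big(\frac{\ln\Delta}{n}\Big)^{n-1}$$

vertices? In particular, is it enough for $\ln\Delta$ to be a fixed power of $n$? The arguments of Section 3 are not uniform in $n$, and do not decide this.
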